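# How many layers does an ordered distribution of marks need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector with $k$ layers observes, through Poisson counts, the first $k$ moments of a distribution with $s$ unknown atoms. Anevski and Pastukhov estimate this distribution from $k=2s-1$ layers, and afterwards impose monotonicity of the weights. We study how many layers the order restriction itself can save when the true weights have $m<s$ flat regions, unknown to the estimator.

With fewer than $s+m$ layers and $n$ runs, the truth cannot be distinguished from certain alternatives at distance of order $n^{-1/4}$. For every arrangement of the flat regions we construct a relatively open set of parameters at which $s+m$ layers make the order restricted maximum likelihood estimator $\sqrt n$-consistent.

For equally spaced atoms, fixed $m\ge2$ and $s\to\infty$, we find a sharp threshold at $2s\cos(\pi/2m)$ layers. Below it, there is an arrangement for which no weight vector is identifiable, even locally. Above it, all weight vectors with at most $m$ flat regions are locally identifiable and locally estimable at rate $\sqrt n$. Those close enough to uniform are globally identifiable.

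## 1 Introduction

The problem comes from the measurement of neutron spectra with a multilayer detector, cf. [1, 2]. A Poisson beam contains $s$ wavelengths in proportions $q_1,\dots,q_s$, and a neutron of the $r$th kind passes each layer with probability $p_r$. The counts in $k$ layers estimate the left hand sides of the Sylvester–Ramanujan system

$$\sum_{r=1}^s q_rp_r^{\,i}=a_i,\qquad i=0,\dots,k. \tag{1}$$

Without further restrictions, $k=2s-1$ is the number of layers needed to determine $(q,p)$, cf. [10, 14].

Anevski and Pastukhov [2] derive the maximum likelihood estimator (mle) for this $k$. They argue on physical grounds that $q_r$ decreases together with $p_r$, apply isotonic regression to the estimated weights, and describe the limit law in terms of the flat regions of $q$. Their procedure starts from the unrestricted solution of (1), so it always uses $2s-1$ layers.

We show that the order restriction can take the place of almost half of the layers. Let $q$ have $m<s$ flat regions. Theorem 3.2 shows that the inverse of (1) can be Lipschitz at the true parameter only if $k\ge s+m$. It also shows that, for every arrangement of the regions, $s+m$ layers suffice for global recovery at suitable parameters.

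Our main result, Theorem 4.3, concerns equally spaced $p_r$ and fixed $m\ge2$. The number of layers needed for local recovery under every arrangement is

$$\Big(2\cos\frac{\pi}{2m}+o(1)\Big)s,\qquad s\to\infty .$$

One drop in the weights can thus require $\sqrt2\,s$ layers, and two drops $\sqrt3\,s$, although there are only $s+m-1$ free parameters when the regions are known. By contrast, $s+12$ layers identify the uniform weights globally for large $s$, cf. Theorem 4.4.

The closest earlier results with fewer than $2s-1$ moments assume that the weights are known. Equal weights allow recovery from $s$ moments by Newton's identities, cf. [4, 7], and other fixed weights are considered in [11]. In our problem the competing solutions have arbitrary decreasing weights and arbitrary atoms. The use of inequality constraints in place of measurements, certified by a dual polynomial, is familiar from sparse recovery, cf. [5, 6]. We also borrow the Markov–Krein transform [8], Rakhmanov's equilibrium density for equally spaced points [12, 13], and an extremal band-limited function of Logan [9].

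The paper is organised as follows. Section 2 describes the model and reduces local recovery to a condition on a cone. Section 3 treats the smallest possible number of layers, and Section 4 treats equally spaced thinning probabilities. Section 5 discusses the scope of the results.

## 2 The data and the order restriction

Let $s\ge2$. A *spectrum* is a point $\theta=(q,p)$ of

$$\Theta=\Big\{q_1\ge\dots\ge q_s>0,\ \ \sum_r q_r=1,\ \ 1>p_1>\dots>p_s>0\Big\}.$$

It is *flat* if all $q_r=1/s$. Its *drop set* is $D=\{r<s:q_r>q_{r+1}\}$, so that it has $m=|D|+1$ flat regions.

As in [2], the total counts from $n$ runs are independent Poisson variables with means $n\lambda\nu_i$, $i=1,\dots,k$. Here $\lambda>0$ is known and $\nu_i=a_{i-1}-a_i$. The law of the data determines, and is determined by, $a(\theta)=(a_1,\dots,a_k)$. We say that $k$ layers *identify* $\theta$ if no other point of the closure $\bar\Theta$ has the same value of $a$. The *order restricted mle* is any maximiser of the likelihood over $\bar\Theta$.

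Let $\mathcal P_k$ be the real polynomials of degree at most $k$. To $(h,u)\in\mathbb R^{2s}$ associate the functional

$$L(f)=\sum_{r=1}^s\big(h_rf(p_r)+u_rf'(p_r)\big).$$

This is the derivative of $\sum q_rf(p_r)$ in the direction $\dot q_r=h_r$, $\dot p_r=u_r/q_r$. Put

$$\mathcal N_k=\{(h,u):L=0\text{ on }\mathcal P_k\},\qquad \mathcal C_D=\{(h,u):h_r\ge h_{r+1}\text{ for }r\notin D\}.$$

By Hermite interpolation, $\dim\mathcal N_k=2s-1-k$ for $k\le2s-1$. Define

$$K(p,D)=\min\{k:\mathcal N_k\cap\mathcal C_D=\{0\}\}\le 2s-1 .$$

This number makes sense for any distinct real nodes, and is invariant under affine maps of the nodes. The next lemma gives its statistical meaning.

**Lemma 2.1.** *Let $\theta=(q,p)$ be a spectrum with drop set $D$.*

*(i) If $k\ge K(p,D)$, then $|a(\theta')-a(\theta)|\ge c|\theta'-\theta|$ on a compact neighbourhood $U$ of $\theta$ in $\bar\Theta$, for some $c>0$. Every maximiser $\hat\theta_n$ of the likelihood over $U$ is strongly consistent, and $\hat\theta_n-\theta=O_P(n^{-1/2})$. If $k$ layers also identify $\theta$, one can take $U=\bar\Theta$.*

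*(ii) If $k<K(p,D)$, there are spectra $\theta_n$ with $|\theta_n-\theta|\asymp n^{-1/4}$ such that the laws of the data under $\theta_n$ and $\theta$ are at total variation distance at most $1/2$.*

*(iii) Let $k\ge K(p,D)$, and suppose that $k$ layers identify the flat spectrum with nodes $p$. Then they identify every spectrum with drop set $D$ that is sufficiently close to it.*

**Proof.** Suppose that $\theta'\ne\theta''$ both tend to a spectrum with nodes $p$, that $\theta''$ has drop set $D$, and that $|a(\theta')-a(\theta'')|=o(|\theta'-\theta''|)$. A limit point of $(\theta'-\theta'')/|\theta'-\theta''|$ then gives a nonzero element of $\mathcal N_k\cap\mathcal C_D$. This is impossible if $k\ge K(p,D)$.

Taking $\theta''=\theta$ proves the inequality in (i). By compactness it extends to $\bar\Theta$ when $\theta$ is identified. The same observation proves (iii): by compactness, competitors of spectra tending to the identified flat spectrum must themselves tend to it.

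Let $b_i$ be the counts divided by $n\lambda$. The mle minimises $\sum_i(b_i\log(b_i/\nu_i)-b_i+\nu_i)$. Each summand lies between $(\sqrt{b_i}-\sqrt{\nu_i})^2$ and $(b_i-\nu_i)^2/\nu_i$. Hence $|\nu(\hat\theta_n)-\nu(\theta)|\le C|b-\nu(\theta)|$, which completes (i).

For (ii), move a small distance $\varepsilon$ in the direction given by a nonzero element of $\mathcal N_k\cap\mathcal C_D$. The new point lies in $\Theta$, and its moments differ by $O(\varepsilon^2)$. The Kullback–Leibler divergence is therefore $O(n\varepsilon^4)$. Take $\varepsilon$ to be a small multiple of $n^{-1/4}$ and apply Pinsker's inequality. ∎

**Lemma 2.2.** *Let $k<2s-1$, and let $\theta$ be isolated among the spectra with the same first $k$ moments. Then there is $H\in\mathcal P_k$ with $H'(p_r)=0$ for all $r$, such that the partial sums $S_j=\sum_{r\le j}H(p_r)$ are nonnegative, are not all zero, and vanish for $j\in D\cup\{s\}$.*

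**Proof.** The Jacobian of (1) has full rank. So the unrestricted solutions near $\theta$ form a manifold with tangent space $\mathcal N_k\neq\{0\}$. A nonzero tangent vector with $h_r>h_{r+1}$ for all $r\notin D$ would give a curve of solutions in $\Theta$. Thus there is no such vector.

By separation, there are $S_r\ge0$, $r\notin D$, not all zero, with $\sum S_r(h_r-h_{r+1})=0$ on $\mathcal N_k$. Set $S_r=0$ on $D\cup\{0,s\}$. Then $((S_r-S_{r-1})_r,0)$ is orthogonal to $\mathcal N_k$. It is therefore the vector of values and derivatives of some $H\in\mathcal P_k$. ∎

## 3 The smallest possible number of layers

### 3.1 Competitors of a flat spectrum

We first prove a lemma that will be used for global identification.

**Lemma 3.1.** *Let $x_1\ge\dots\ge x_s$ and $\tilde x_1\ge\dots\ge\tilde x_s$ be real, and let $\tilde q$ be a decreasing probability vector. Assume that $\sum\tilde q_r\delta_{\tilde x_r}$ and $s^{-1}\sum\delta_{x_r}$ have the same moments up to order $k\ge s+1$, and that*

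$$\varepsilon:=s^2(\tilde q_1-1/s)\le1/8 .$$

*Put $\omega(z)=\prod_r(z-x_r)$ and $I=[\tilde x_s,\tilde x_1]$. Then either $\tilde q$ is uniform and $\tilde x=x$, or there is a step function $\chi:I\to[1/(2s),1]$ such that*

$$\Big|\int_I\chi\,\omega g\Big|\le8\varepsilon\,\|\omega\|_{L^2(I)}\|g\|_{L^2(I)}\qquad\text{for all }g\in\mathcal P_{k-s-1}. \tag{2}$$

**Proof.** All $\tilde q_r$ are positive, since $\tilde q_s\ge1-(s-1)\tilde q_1$. In the upper half plane put $\Omega(z)=\prod_r(z-\tilde x_r)^{s\tilde q_r}$. Expanding $\log(\Omega/\omega)$ at infinity gives $\Omega-\omega=O(|z|^{s-k-1})$. If $\tilde q$ is uniform, then $\Omega$ is a polynomial, so $\Omega=\omega$ and $\tilde x=x$.

Otherwise $c_r=s(\tilde q_1+\dots+\tilde q_r)-r$ is a nonzero concave sequence with $c_0=c_s=0$. Therefore $\max_j c_j/s\le c_r\le\varepsilon$ for $0<r<s$.

On the real line let $R=\operatorname{Re}\Omega$. Then $\operatorname{Im}\Omega=TR$, where $T=\tan\pi c_r$ on $(\tilde x_{r+1},\tilde x_r)$ and $T=0$ outside $I$. We have $\tau:=\max_r\tan\pi c_r\le4\varepsilon\le1/2$, and $\chi=T/\tau$ has the stated range.

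By Cauchy's theorem, $(\Omega-\omega)^2$ and $(\Omega-\omega)g$ have integral zero over $\mathbb R$. Taking the real part of the first identity and the imaginary part of the second gives

$$\|R-\omega\|_{L^2(\mathbb R)}=\|TR\|_{L^2(I)},\qquad \int_I TRg=0 .$$

The first equality implies $\|R-\omega\|_{L^2(I)}\le2\tau\|\omega\|_{L^2(I)}$. The second gives $\int_I\chi\omega g=\int_I\chi(\omega-R)g$, and (2) follows. ∎

### 3.2 A lower bound and a matching construction

**Theorem 3.2.** *Let $D\subset\{1,\dots,s-1\}$ have $m-1$ elements, where $m<s$.*

*(i) $K(p,D)\ge s+m$ for every $p$. Moreover, no spectrum is identified by $s$ layers.*

*(ii) Among the spectra with drop set $D$ there is a nonempty relatively open set on which $K(p,D)=s+m$ and $s+m$ layers identify the spectrum. At these spectra the order restricted mle based on $s+m$ layers is strongly consistent and $\sqrt n$-consistent.*

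**Proof.** (i) If $k<s+m$, then $\dim\mathcal N_k\ge s-m$. Some nonzero element of $\mathcal N_k$ therefore satisfies all but one of the $s-m$ constraints of $\mathcal C_D$ with equality. That element or its negative lies in $\mathcal C_D$.

If $k=s$, the polynomial $H$ of Lemma 2.2 would be constant, since $H'$ has $s$ zeros. Then $S_s=0$ forces $H=0$, a contradiction.

(ii) Put $k=s+m$. Call real nodes $x_1>\dots>x_s$ *rigid* for $D$ if $L(z^k)<0$ for every nonzero element of $\mathcal N_{k-1}\cap\mathcal C_D$. Rigidity is an open condition, is preserved by increasing affine maps, and implies $K\le k$. We construct rigid nodes by induction on $m$. In the induction we allow $s=1$ and $m=s$.

*Step 1: one flat region.* For $s=1$ the condition is vacuous. For $s\ge2$ take $x$ close to $(1,0,\dots,0)$, and let $(h,u)\in\mathcal N_s\cap\mathcal C_\emptyset$ be nonzero. Then $h\ne0$, since $h=0$ forces $u=0$ by interpolation.

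The sums $c_r=h_1+\dots+h_r$ are concave in $r$, with $c_s=0$. Hence $c_1>0$ and $0\le c_r\le sc_1$. Applying $L$ to a primitive of $\prod_j(z-x_j)$ gives

$$\frac{L(z^{s+1})}{s+1}=\sum_{r<s}c_r\int_{x_{r+1}}^{x_r}\prod_j(z-x_j)\,dz .$$

As $x\to(1,0,\dots,0)$, the first integral has a negative limit and the others tend to zero. So $x$ is rigid.

*Step 2: test polynomials for a new region.* Let the first flat region have length $v$, and put $l=k-v-1\ge2$. For $y_1\ge\dots\ge y_v>0$ put $\omega=\prod_{r\le v}(z-y_r)$ and

$$V=\Big\{H\in\mathcal P_k:\ \omega\text{ divides }H',\ \ \sum_{r\le v}H(y_r)=0\Big\}.$$

This space has dimension $l+1$ and depends continuously on $y$. Call $y$ *admissible* if:

- $V$ contains polynomials $H_i=z^i+O(z^{l+1})$ for $i=0,\dots,l$;
- the coefficient of $z^k$ in $H_l$ is positive;
- $\sum_{r\le j}H_l(y_r)<0$ for all $j<v$.

This is an open condition. For $v=1$ the point $y=1$ is admissible, since $V=(z-1)^2\mathcal P_l$.

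For $v\ge2$ take $y=(t,1,\dots,1)$ with $t>1$. Let $\sigma=(-1)^{v+1}$ and

$$H(z)=\int_0^z w^{l-1}(w-\sigma)(w-1)^{v-1}(w-t)\,dw .$$

The integrand is positive on $(0,1)$, so $H(1)>0$. The quantity $H(t)+(v-1)H(1)$ is positive at $t=1$ and tends to $-\infty$ as $t\to\infty$. Choose $t$ to make it zero. Then $H\in V$, its coefficients of $z^l$ and $z^k$ are positive, and its partial sums are $-(v-j)H(1)<0$.

It remains to check that no nonzero element of $V$ is $O(z^{l+1})$. Its derivative would be a multiple of $z^l\omega$. The identity

$$\int_0^t z^{l-1}g(z)\,\omega(z)\,\#\{r:y_r>z\}\,dz=0$$

would then hold for both $g=z$ and $g=z-\sigma$, and hence for all $g\in\mathcal P_1$. But for $g=1$ or $g=z-1$ the integrand has constant sign. Thus $y$ is admissible. Perturb it slightly so that its entries are distinct.

*Step 3: the induction step.* Let $x^\circ$ be rigid for the last $m-1$ regions; the corresponding exponent is $l$. We claim that $x=(y,\varepsilon x^\circ)$ is rigid for small $\varepsilon>0$.

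Otherwise, along a sequence $\varepsilon\to0$, there are nonzero $(h,u)\in\mathcal N_{k-1}\cap\mathcal C_D$ with $A:=L(z^k)\ge0$. Put $d_j=h_j-h_{j+1}\ge0$ for $j<v$. Let $L^\circ$ be the functional on the nodes $x^\circ$ with coefficients $(h_r,u_r/\varepsilon)_{r>v}$, and let $|L^\circ|$ be the norm of this vector. If $\alpha_i$ is the coefficient of $z^k$ in $H_i$, summation by parts gives

$$\alpha_iA-\sum_{j<v}d_j\sum_{r\le j}H_i(y_r)=\varepsilon^iL^\circ(z^i)+O(\varepsilon^{l+1}|L^\circ|). \tag{3}$$

For $i=l$ the left side is at least a fixed positive multiple of $A+\sum d_j$. Hence

$$A+\sum d_j=O(\varepsilon^l|L^\circ|),\qquad L^\circ(z^l)\ge-O(\varepsilon|L^\circ|).$$

For $i<l$, (3) now gives $L^\circ(z^i)=O(\varepsilon|L^\circ|)$.

If $L^\circ=0$, then all $d_j=0$. Now $L(1)=0$ gives $h=0$, and then $u=0$, which was excluded. So we may normalise $|L^\circ|=1$. Any limit point of $L^\circ$ contradicts the rigidity of $x^\circ$, and the claim follows.

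*Step 4: global identification.* If $m=s-1$, then $k=2s-1$ and every spectrum is identified. So let $m\le s-2$.

After an increasing affine map into $(0,1)$, the construction gives rigid nodes arbitrarily close to a fixed vector $p^0$. This vector has $p^0_1>p^0_2$ and takes $d$ distinct values, where $d=2$ if $m=1$ and $d\le3$ otherwise. In both cases $k\ge2d$.

A probability measure with $d$ atoms is determined by its first $2d$ moments, as one sees by integrating the squared node polynomial. Hence a point $(\tilde q,\tilde p)\in\bar\Theta$ with the moments of $s^{-1}\sum\delta_{p^0_r}$ represents this same measure. Its largest atom has mass $1/s$, so $\tilde q_1\le1/s$. Thus $\tilde q$ is uniform and $\tilde p=p^0$.

Suppose that flat spectra with nodes $p\to p^0$ had competitors with the same $k$ moments. By compactness the competitors would tend to the flat point with nodes $p^0$. Lemma 3.1 would then apply with $\varepsilon\to0$. Choose a nonzero $g$ of degree at most $d-2\le k-s-1$ such that $g\prod_r(z-p^0_r)$ has constant sign on $[p_s^0,p_1^0]$. The left side of (2) stays bounded away from zero while the right side tends to zero, a contradiction.

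We have found rigid nodes whose flat spectrum is identified by $k$ layers. Parts (iii) and (i) of Lemma 2.1, with the openness of rigidity, complete the proof. ∎

## 4 Equally spaced thinning probabilities

In this section a quantity is *negligible* if it is $O(e^{-\delta s})$ for some $\delta>0$.

### 4.1 Interpolation on a lattice

For $0<c<1$ put $b_c=\sqrt{1-c^2}$ and

$$\rho_c(x)=\frac2\pi\arcsin\min\Big(1,\frac c{\sqrt{1-x^2}}\Big),\qquad \psi_c(\zeta)=\int_{-1}^1\log\Big|\frac{\zeta-x}{x}\Big|\,\rho_c(x)\,dx .$$

Up to normalisation, $\rho_c$ is Rakhmanov's density [12, 13]. Direct integration shows that it is twice the integral, over $0<t<c$, of the arcsine density on $[-b_t,b_t]$; cf. [3] for representations of this kind.

Thus $\rho_c$ has mass $2c$, and $\psi_c$ is twice the integral of the Green functions of these intervals with pole at infinity. In particular $\psi_c$ is continuous and nonnegative, vanishes exactly on $[-b_c,b_c]$, and satisfies

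$$\psi_c'(x)=2\operatorname{arsinh}\sqrt{\frac{x^2-b_c^2}{1-x^2}},\qquad b_c<x<1. \tag{4}$$

For $y>0$, the derivative $\partial_y\psi_c(x+iy)$ is $\pi$ times the Poisson integral of $\rho_c$. So, uniformly for $x$ in compact subsets of $(-1,1)$,

$$\frac{\psi_c(x+iy)-\psi_c(x)}{|y|}\to\pi\rho_c(x)\ge\pi\rho_c(0)=2\arcsin c\qquad(y\to0). \tag{5}$$

Let $\Lambda_N=\{-N/2,-N/2+1,\dots,N/2\}$. Choose symmetric subsets $Z=Z_N(c)\subset\Lambda_N$ that contain every $j\in\Lambda_N$ with $|2j/N|\ge b_c$, and such that $\frac2N\sum_{j\in Z}\delta_{2j/N}\to\rho_c\,dx$ weakly. This is possible because $\rho_c\le1$, with equality for $b_c\le|x|\le1$. Note that $|Z|/N\to c$. Put

$$W(z)=\kappa\prod_{j\in Z}(z-j)^2,\qquad W_j(z)=\frac{W(z)}{(z-j)^2},$$

$$\sigma_j=\sum_{i\in Z\setminus\{j\}}\frac1{j-i},\qquad\Psi_c(z)=N\psi_c(2z/N),$$

where $\kappa=(N/2)^{-2|Z|}\exp(-N\int\log|x|\,\rho_c\,dx)$. For $\deg f<2|Z|$, Hermite's formula reads

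$$f(z)=\sum_{j\in Z}\frac{W_j(z)}{W_j(j)}\Big(f(j)+\big(f'(j)-2\sigma_jf(j)\big)(z-j)\Big). \tag{6}$$

**Lemma 4.1.** *Fix $c$. Uniformly for $|z|\le N$ and $j\in Z$, both $|W(z)|$ and $|W_j(z)|$ are at most $e^{\Psi_c(z)+o(N)}$. Moreover $W_j(j)=e^{\Psi_c(j)+o(N)}$, and $|W(z)|=e^{\Psi_c(z)+o(N)}$ when $\operatorname{dist}(z,Z)\ge1/2$.*

**Proof.** It suffices to show that $\log|W_{j^*}(z)|=\Psi_c(z)+o(N)$, where $j^*$ is a point of $Z$ nearest to $z$. Put $\zeta=2z/N$ and replace the kernel $\log|\zeta-x|$ by $\log\max(|\zeta-x|,\eta)$.

The $i$th nearest of the other points of $Z$ is at distance at least $i/2$ from $z$. So the replacement changes $N^{-1}\log|W_{j^*}(z)|$ by at most $\frac2N\sum_{i\le\eta N}\log(\eta N/i)\le2\eta$. It changes the limiting integral by $O(\eta)$.

The truncated kernels are equicontinuous, so weak convergence applies to them uniformly in $\zeta$. Let $\eta\to0$. ∎

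The next lemma is the core of the lower bound.

**Lemma 4.2.** *Fix $m\ge2$ and $0<c'<\cos(\pi/2m)$, and let $N$ be sufficiently large. Let $P$ be a real polynomial of degree at most $2c'N$ such that $P\ge0$ on $\Lambda_N$ and $P'$ is constant on $\Lambda_N$. If $P$ vanishes at $m-1$ consecutive points of $\Lambda_N\cap[-m,m]$, then $P$ vanishes on all of $\Lambda_N$.*

**Proof.** Suppose that there are counterexamples for arbitrarily large $N$. Fix $c\in(c',\cos(\pi/2m))$, and let $\beta$ be the value of $P'$ on $\Lambda_N$. Normalise $P$ so that

$$\max_{j\in\Lambda_N}P(j)e^{-\Psi_c(j)}=1,$$

and write $M(y)=\max\{P(j):j\in\Lambda_N,\ |j|\le yN/2\}$. We show first that $P$ cannot be exponentially small near the origin, and then that its zeros force it to be so.

*Step 1: positivity.* Fix $t\in[c,1)$ and $y\in(b_t,1)$, and use $Z=Z_N(t)$. For large $N$ the function $zP(z)/W(z)$ is $O(|z|^{-2})$, so its residues sum to zero. The terms containing $\beta$ cancel by symmetry, and we get

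$$\sum_{j\in Z}(2j\sigma_j-1)\frac{P(j)}{W_j(j)}=0. \tag{7}$$

Let $j\in\Lambda_N$ with $x=2j/N>y$, so that $j\in Z$. Write $\sigma_j$ as a sum over $\Lambda_N\setminus\{j\}$ minus a sum over $\Lambda_N\setminus Z$. Uniformly in such $j$,

$$\sigma_j\ge\log\frac{1+x+2/N}{1-x+2/N}-\int_{-b_t}^{b_t}\frac{1-\rho_t(w)}{x-w}\,dw-o(1).$$

The integral is bounded for $x\in[y,1]$, so the right side is large near $x=1$. Away from $x=1$ it converges uniformly to $\psi_t'(x)$, which is bounded below by (4). Hence $2j\sigma_j-1\ge1$ for large $N$. By symmetry this holds whenever $|j|>yN/2$.

The corresponding terms of (7) are nonnegative. By Lemma 4.1 the remaining terms have total size at most $e^{o(N)}M(y)$. Consequently

$$P(j)\le e^{\Psi_t(j)+o(N)}M(y)\qquad\text{for all }j\in\Lambda_N. \tag{8}$$

Let $\gamma=b_c/J$ for a large fixed integer $J$. Apply (8) with $b_t=i\gamma$ and $y=(i+1)\gamma$, for $i=1,\dots,J-1$. By (4), $\psi_t(b_t+2\gamma)\le C\gamma^{3/2}$, where $C$ depends only on $c$. Thus

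$$M((i+2)\gamma)\le e^{C\gamma^{3/2}N+o(N)}M((i+1)\gamma).$$

Also, (8) with $t=c$ gives $1\le e^{o(N)}M(b_c+\gamma)$. Combining these inequalities,

$$M(2\gamma)\ge e^{-C\sqrt\gamma\,N-o(N)}. \tag{9}$$

*Step 2: a summation formula.* Since $c<\cos(\pi/2m)$, we can choose $\xi>2\pi/m$ and $\delta>0$ with

$$\xi+4\arcsin c+3\delta=2\pi .$$

Let $z_0$ be the midpoint of the $m-1$ given zeros. By (5) there is $\eta\in(0,\delta)$, depending only on $c$ and $\delta$, such that for large $N$

$$\Psi_c(z_0+x+iy)\le(4\arcsin c+\delta)|y|\qquad\text{for }|x|,|y|\le2\eta N .$$

In particular $P\le1$ at the lattice points of this square. Formula (6), with $Z=Z_N(c)$, and Lemma 4.1 give $|P(z)|\le(1+|\beta|)e^{\Psi_c(z)+o(N)}$ there.

Let $F$ be an entire function satisfying, on this square,

$$|F(x+iy)|\le N^{O(1)}e^{\xi|y|+(y^2-x^2)/N}. \tag{10}$$

Choose $X\in[\eta N,\eta N+1]$ so that $z_0\pm X$ lie midway between lattice points. Integrate

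$$P(z)F(z-z_0)\,\frac{\pi^2}{\sin^2\pi(z-N/2)}$$

around the rectangle $z=z_0+x+iy$, $|x|\le X$, $|y|\le\eta N$. On its boundary the last factor is $O(e^{-2\pi|y|})$. So the integrand is at most $(1+|\beta|)e^{-\delta|y|-x^2/N+o(N)}$. The residue theorem gives

$$\Big|\sum_{|j-z_0|<X}\big(P(j)F'(j-z_0)+\beta F(j-z_0)\big)\Big|\le(1+|\beta|)e^{-\eta^2N+o(N)}. \tag{11}$$

Taking $F(z)=e^{-z^2/N}$ shows that $\beta=O(N)$.

*Step 3: the test function.* Put $\tau=\pi/\xi<m/2$ and

$$\varphi(z)=\frac{\cos^2(\xi z/2)}{(z^2-\tau^2)^2}+\varepsilon\,\frac{\sin^2(\xi z/2)}{(z^2-4\tau^2)^2},\qquad\varepsilon>0 .$$

This function is even and entire, is $O(e^{\xi|\operatorname{Im}z|})$, and satisfies $\varphi(x)\asymp(1+x^2)^{-2}$ on $\mathbb R$.

The first term comes from Logan's problem [9]. It is a multiple of the squared Fourier transform of $\cos(\tau w)\mathbf 1\{|w|\le\xi/2\}$. By Parseval's identity, the ratio of its second moment to its integral is $\tau^2$. Therefore, for a small fixed $\varepsilon$ and all large $N$,

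$$\tau_N^2:=\frac{\int x^2\varphi(x)e^{-x^2/N}dx}{\int\varphi(x)e^{-x^2/N}dx}$$

stays below a constant smaller than $m^2/4$.

Let $F$ be the odd primitive of $(z^2-\tau_N^2)\varphi(z)e^{-z^2/N}$. Since $\int_0^\infty F'=0$, we have $F(z)=-\int_0^\infty F'(z+w)\,dw$. This proves (10) for $x\ge0$, and oddness gives it for $x\le0$.

The terms containing $\beta$ on the left of (11) cancel, because $F$ is odd. The lattice points with $|j-z_0|<m/2$ are exactly the $m-1$ given zeros of $P$. At every other lattice point $F'(j-z_0)>0$, and for those with $|j|\le\gamma N$ we have $F'(j-z_0)\ge e^{-\gamma^2N-o(N)}$. So all terms in (11) are nonnegative, and for $\gamma<\eta/2$,

$$M(2\gamma)\le e^{-(\eta^2-\gamma^2)N+o(N)} .$$

For small $\gamma$ this contradicts (9). ∎

### 4.2 The threshold

**Theorem 4.3.** *Fix $m\ge2$ and $\varepsilon>0$. For all sufficiently large $s$ and all equally spaced $p$, the following hold.*

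*(i) If $k\ge(2\cos(\pi/2m)+\varepsilon)s$, then $K(p,D)\le k$ for every $D$ with $|D|\le m-1$.*

*(ii) If $k\le(2\cos(\pi/2m)-\varepsilon)s$ and $D=\{\lfloor s/2\rfloor+1,\dots,\lfloor s/2\rfloor+m-1\}$, then every spectrum $(q,p)$ with drop set $D$ is a limit of other spectra that give exactly the same law of the data.*

*In particular,*

$$\lim_{s\to\infty}\frac1s\max_{|D|=m-1}K(p,D)=2\cos\frac\pi{2m}.$$

**Proof.** (i) Map the nodes affinely to $x_r=(s+1)/2-r$, which form $\Lambda_N$ with $N=s-1$. Choose $c\in(\cos(\pi/2m),1)$ such that $Z=Z_N(c)$ has $2|Z|\le k$ for large $s$. Choose $\xi_0$ with

$$2\pi-2\pi/m<\xi_0<4\arcsin c .$$

Suppose that $(h,u)\in\mathcal N_k\cap\mathcal C_D$ has $\ell^1$ norm one. We show that all its entries are negligible, uniformly in $D$, which is a contradiction.

*Step 1: the end points.* Let $j=\pm N/2$ and apply $L$ to

$$\frac{W_j(z)}{W_j(j)}\big(1-2\sigma_j(z-j)\big)\in\mathcal P_k .$$

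This polynomial has value $1$ and derivative $0$ at $j$, and double zeros on the rest of $Z$. On unit discs around the points of $\Lambda_N\setminus Z$ we have $\Psi_c=o(N)$, whereas $\psi_c(\pm1)>0$. By Lemma 4.1 the polynomial is negligible on these discs, and so is its derivative at their centres. Hence $h_1$ and $h_s$ are negligible.

*Step 2: exponentials.* For small $\eta$, the function $\psi_c(\zeta)-\xi_0|\operatorname{Im}\zeta|/2$ is positive on the boundary of the rectangle $|\operatorname{Re}\zeta|\le3/2$, $|\operatorname{Im}\zeta|\le\eta$. Indeed, fix $b'\in(b_c,1)$. For $|\operatorname{Re}\zeta|\le b'$ use (5). Elsewhere $\psi_c$ is bounded below by a positive constant independent of $\eta$.

Let $\Gamma$ be this boundary scaled by $N/2$, and let $f(z)=e^{-i\xi z}$ with $|\xi|\le\xi_0$. The difference between $f$ and its Hermite interpolant on $Z$ is

$$R(z)=\frac{W(z)}{2\pi i}\oint_\Gamma\frac{f(w)}{W(w)(w-z)}\,dw .$$

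By Lemma 4.1, $f/W$ is negligible on $\Gamma$. Thus $R$ has double zeros on $Z$ and is negligible on unit discs around the other nodes. Since $L$ annihilates the interpolant, $L(f)=L(R)$ is negligible. Writing $\hat h(\xi)=\sum_rh_re^{i\xi r}$, and similarly for $u$, we obtain that

$$\hat h(\xi)-i\xi\hat u(\xi)\ \text{ is negligible, uniformly for }|\xi|\le\xi_0. \tag{12}$$

For $\xi\in[2\pi-\xi_0,\xi_0]$ we may use (12) at both $\xi$ and $\xi-2\pi$. By periodicity, $\hat h(\xi)$ is negligible on this interval.

Put $d_r=h_r-h_{r+1}$ for $1\le r<s$. Then

$$\hat d(\xi)=(1-e^{-i\xi})\hat h(\xi)+h_1-h_se^{i\xi s}.$$

So $\hat d$ is negligible at $0$ and on $[2\pi-\xi_0,\xi_0]$.

*Step 3: the order restriction.* Since $|D|<m$, some residue class $\alpha$ modulo $m$ is disjoint from $D$. For $E\subset D$ and $1\le r<s$ put

$$\Pi_r=\prod_{t\in E}\sin^2\frac{r-t}s,\qquad S_r=1+(1-\Pi_r)\sum_{l=1}^{m-1}e^{2\pi il(r-\alpha)/m}.$$

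The nonzero frequencies of $S$ are within $2m/s$ of the points $2\pi l/m$. For large $s$ they lie in $[2\pi-\xi_0,\xi_0]$. The coefficients have absolute sum at most $2m$. Hence $\sum_rS_rd_r$ is negligible.

On the class $\alpha$ we have $S_r\in[1,m]$, and off it $S_r=\Pi_r$. Thus $S$ vanishes on $E$, and $(2s)^{-2m}\le S_r\le m$ elsewhere.

First take $E=D$. As $d_r\ge0$ for $r\notin D$, all these $d_r$ are negligible. Next take $E=D\setminus\{t\}$. This shows that $d_t$ is negligible for each $t\in D$. Together with Step 1, it follows that $h$ is negligible.

Finally $\xi_0>\pi$, so (12) shows that $\xi\hat u(\xi)$ is negligible on $[-\pi,\pi]$. Since $|\hat u|\le1$, Fourier inversion shows that $u$ is negligible. This proves (i).

(ii) Suppose that the spectrum is isolated among those with the same moments. Map the nodes to $x_r=s/2-r$, put $x_0=s/2$, and take $H$ and $S_j$ from Lemma 2.2. Let $P\in\mathcal P_{k+1}$ solve

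$$P(z)-P(z+1)=H(z),\qquad P(x_0)=0 .$$

Then $P(x_r)=S_r\ge0$, and $P'(x_r)-P'(x_{r-1})=H'(x_r)=0$. Also, $P$ vanishes at the $m-1$ consecutive points $x_r$, $r\in D$. Lemma 4.2 with $N=s$ gives $S_r=0$ for all $r$, a contradiction.

By Lemma 2.1(i), the conclusion of (ii) implies $K(p,D)>k$. The limit follows. ∎

### 4.3 Global identification

**Theorem 4.4.** *Let $s$ be sufficiently large and let $p$ be equally spaced. Then $s+12$ layers identify the flat spectrum with nodes $p$.*

*Furthermore, under the assumptions of Theorem 4.3(i) there is $\delta=\delta(s,p)>0$ with the following property. Every spectrum $(q,p)$ with at most $m$ flat regions and $q_1-q_s<\delta$ is identified by $k$ layers, and at this spectrum the order restricted mle is strongly consistent and $\sqrt n$-consistent.*

**Proof.** Use the nodes $x_r=(s+1)/2-r$. Let $(\tilde q,\tilde x)$ be an ordered competitor of the flat spectrum with the same $s+12$ moments.

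Take $Z=Z_{s-1}(1/4)$ and $f=W_{x_1}/W_{x_1}(x_1)\ge0$. By Lemma 4.1, $f$ is negligible at $x_2,\dots,x_s$. Since $\deg f\sim s/2$, both

$$\sum_r\tilde q_rf(\tilde x_r)-\frac1s\qquad\text{and}\qquad\sum_r\tilde q_r(x_1-\tilde x_r)f(\tilde x_r)$$

are negligible. If $\tilde x_1<x_1$, these two relations show that $x_1-\tilde x_1$ is negligible.

The product form of $f$ gives $f(x_1-w)\ge(1-w)^{2s}$ for $0\le w\le1$, and $f(x_1+w)\ge(1+w)^2$ for $w\ge0$. So $f(\tilde x_1)\ge1$ up to a negligible error. Since $\tilde q_1\ge1/s$, the first relation shows that $\tilde q_1-1/s$ and $\tilde x_1-x_1$ are negligible.

Then $\tilde q_s-1/s$ is negligible too. The reflected polynomial $f(-z)$ shows that $\tilde x_s\ge x_s$ up to a negligible error. Also $\tilde x_s\le0$, because the mean is zero.

Apply Lemma 3.1 with the polynomial of degree $11$

$$g(z)=(z-x_s)^8(z-x_2)(z-x_3)(z-x_4).$$

The right side of (2) is a negligible multiple of $s!$. So is the contribution of $I\setminus[x_s,x_1]$ to the left side.

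On $[x_5,x_1]$ we have $\omega g\le0$. On the middle third of $[x_2,x_1]$, which lies in $I$, we have $|\omega g|\ge\text{const}\cdot(s-2)!\,s^8$. As $\chi\ge1/(2s)$, the part of $I$ in $[x_5,x_1]$ contributes at least $\text{const}\cdot s!\,s^5$ in absolute value.

On $[x_{r+1},x_r]$ with $5\le r<s$,

$$|\omega g|\le s!\,r^3(s-r)^8\Big/\binom sr\le C\,s!\,s^3 .$$

Here we used $r^3/\binom sr\le Cs^{-5}$ for $r\le s/2$, and $(s-r)^8/\binom sr\le C$ for $r>s/2$. These intervals together contribute only $O(s!\,s^4)$.

Thus (2) fails for large $s$, and the competitor must be the flat spectrum itself. The remaining assertions follow from Theorem 4.3(i) and Lemma 2.1, since there are finitely many drop sets. ∎

## 5 Discussion and conclusions

We have measured the value of the order restriction of [2] in detector layers. With $m<s$ flat regions, the requirement for Lipschitz recovery can drop from $2s-1$ to $s+m$, and no further. For equally spaced thinning probabilities and fixed $m\ge2$, the least favourable arrangement requires asymptotically $2s\cos(\pi/2m)$ layers. The estimators use neither $m$, nor the positions of the drops, nor the spacing of the atoms, except that a local maximiser in Lemma 2.1(i) needs a neighbourhood of the truth.

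The upper bounds are statements at a given true spectrum, like the flat region limit laws in [2]. They cannot hold at every spectrum. Strictly decreasing weights are dense in $\Theta$, and by Lemma 2.2 they are never identified by fewer than $2s-1$ layers. The constants in the $\sqrt n$ rates depend on the spectrum, and we have not estimated them.

The lower bounds in Theorems 3.2 and 4.3, and the local upper bound in Theorem 4.3, hold for all weights with the stated drop sets. Global identification with fewer than $2s-1$ layers is proved only for weights close to uniform. It would be of interest to determine how the global threshold depends on the sizes of the drops.
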